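# A Complete Geometric Structure of Acceleration: Three Sequences Suffice and Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Park, and Ryu observed that many accelerated methods carry only two sequences and perform each iteration inside a 2D plane. In this work, we determine how much of this structure is compatible with exact optimality. In the smooth convex setup, any weighted bound on the final function value and gradient norm that some fixed-step method achieves is achieved, with the same constants, by one explicit method with three sequences. Its parameters form a path in the plane, and the known optimal two-sequence methods correspond to circular arcs and their straight limits. For some guarantees, two sequences provably do not suffice. In the strongly convex, proximal, and prox-grad setups, we show that every guarantee on a bounded number of iterates is matched, up to an arbitrarily small loss, with $\mathcal O(K)$ vector operations in total rather than $\mathcal O(K^2)$.

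## 1 Introduction

A first-order method run for $K$ iterations may combine its past gradients with $K(K+1)/2$ independent coefficients. The methods known to be optimal use almost none of this freedom. Lee, Park, and Ryu [14] observed that FGM [16], OGM [7, 12], OGM-G [13], ITEM [17], FISTA [1], and many others carry two sequences, which move within a *plane of iteration* and exhibit a *parallel* or *collinear* structure. The observation was made one method at a time. It does not say whether the structure belongs to optimal acceleration itself or only to the criteria studied so far.

We answer this question for fixed-step methods in the smooth convex setup. The plane of iteration is not universal: to make the function value and the gradient small together, an optimal method may have to leave it. One more sequence always suffices. We present a three-sequence method, TSM, that matches every fixed-step method on every guarantee in a five-parameter family. OGM, OGM-G, and the Lemniscate method (see [9]) are three of its instances.

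Short recurrences are not special to this setup. For sums of convex or strongly convex functions accessed by gradient and proximal steps, we compress any fixed-step method into one with constant amortized work per iteration and essentially the same guarantee.

### 1.1 Preliminaries and notations

In Sections 2 and 3, $f\colon\mathbb R^n\to\mathbb R$ is convex and $L$-smooth with a minimizer $x_\star$ and minimum $f_\star$. We normalize $L=1$ and write $x^+=x-\nabla f(x)$. A *$K$-step fixed-step method* is
$$x_k=x_0-\sum_{i<k}h_{k,i}\nabla f(x_i)\qquad\text{for }k=1,\dots,K,$$
with real coefficients independent of $f$, $x_0$, and $n$. It *satisfies* an inequality if the inequality holds for all $f$, $x_0$, $x_\star$, and $n$. Write
$$g_k=\nabla f(x_k),\qquad y_k=x_k^+,\qquad \varphi_k=f(x_k)-f_\star-\tfrac12\|g_k\|^2,\qquad (y_\star,g_\star,\varphi_\star)=(x_\star,0,0).$$
The cocoercivity inequalities read
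$$I_{ij}:=\varphi_i-\varphi_j-\langle g_j,y_i-y_j\rangle\ge0 .$$

The parallel structure of [14] is the form
$$x_k=c_kx_{k-1}^++(1-c_k)z_k,\qquad z_{k+1}=z_k-d_k\nabla f(x_k).$$
We call a method *planar at step $k$*, for $1\le k\le K-1$, if $x_k-x_{k-1}^+$, $x_k^+-x_k$, and $x_{k+1}-x_k^+$ are linearly dependent as formal combinations of $g_0,\dots,g_k$. Methods with the parallel or collinear structure are planar at every step. So are all methods built from one momentum term and one correction term.

We write $\Delta u_k=u_{k+1}-u_k$, and likewise for other sequences. A linear combination of inner products of free vectors is nonnegative in all dimensions if and only if it is nonnegative for scalars. We use this without comment.

### 1.2 Prior works

The performance estimation problem (PEP) [7, 18] expresses the worst case of a fixed-step method as a semidefinite program. Optimizing over the coefficients led to OGM [7, 12], OGM-G [13], ITEM [17], and OptISTA [11]. General design procedures appear in [2, 5], but they do not guarantee that the resulting method has an efficient form. OGM and ITEM have matching oracle lower bounds [3, 6], and Drori [4] found the exact complexity for the function value under weighted initial conditions. Vernimmen, Glineur, Goujaud, and Taylor [19] study how to identify and reconstruct limited-memory forms of methods, and they obtain an optimal method for the gradient-to-distance criterion.

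The closest work is by Grimmer, Jo, and Park [9]. They prove that OGM, OGM-G, and the Lemniscate method are the unique optimal fixed-step methods for three criteria: distance to function value, function value to gradient, and distance to gradient. They factor the PEP multipliers into triangular matrices and use cut inequalities to reach a scalar problem. Our node elimination is a network version of that idea, and our polar-coordinate treatment of the circular path parallels their Lemniscate analysis.

Node elimination is known for Markov chains as stochastic complementation [15]. The compression step in Section 4 is inspired by the finite order of $H^\infty$ filters [10]. For linear systems, the Faber–Manteuffel theorem [8] describes when optimal methods have short recurrences. To the best of our knowledge, no comparable general result was known for convex optimization.

### 1.3 Contribution

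This paper has two main contributions. The first is a sharp structure theory for the smooth convex setup. Three sequences suffice (Theorem 1), planarity corresponds to circular arcs (Theorem 2), and two sequences do not suffice (Theorem 3). The second is a short-recurrence theorem for arbitrary guarantees in the strongly convex, proximal, and composite setups (Theorem 4).

## 2 Three sequences suffice in the smooth convex setup

Let $a,c_0,t_0,c,t\ge0$, set $b_0=c_0+t_0$ and $b=c+t$, and assume $b>0$. We consider the guarantee
$$2c\,(f(x_K)-f_\star)+t\|\nabla f(x_K)\|^2\le a\|x_0-x_\star\|^2+2c_0(f(x_0)-f_\star)+t_0\|\nabla f(x_0)\|^2.\tag{G}$$
We call (G) *trivial* if the output $x_K=x_0$ satisfies it.

### 2.1 The three-sequence method

A *path* is a sequence $(u_k,v_k)_{k=0}^{K+1}$ with $v_0,\dots,v_K>0$ that ends at $(1,0)$. For $k\le K$, set
$$m_k=1/v_k,\qquad p_k=u_k/v_k,\qquad q_k=m_k-p_k .$$
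The path is *admissible* for (G) if it is monotone,
$$c\le m_0\le\dots\le m_K,\qquad q_0\ge\dots\ge q_K\ge0,\qquad p_0\le c_0,\qquad p_1\ge0,\tag{A1}$$
and its steps are short,
$$\frac{(\Delta u_k)^2}{a}+b(\Delta v_k)^2\le\begin{cases}2v_0\Delta u_0+b_0v_0^2&\text{for }k=0,\\ 2u_{k+1}v_k&\text{for }k=1,\dots,K.\end{cases}\tag{A2}$$
If $a=0$, we require $\Delta u_k=0$ and drop all terms divided by $a$.

Given an admissible path, we present (**TSM**):
$$\begin{aligned}
x_k&=\frac{u_k}{u_{k+1}}x_{k-1}^++\frac{\Delta u_k}{u_{k+1}}z_k+\Big(1+\frac{b\,\Delta v_k}{u_{k+1}}\Big)s_k&&\text{for }k=1,\dots,K,\\
z_{k+1}&=z_k-\frac{\Delta u_k}{a\,v_k}\big(\nabla f(x_k)-s_k\big)&&\text{for }k=0,\dots,K,\\
s_{k+1}&=s_k-\frac{\Delta v_k}{v_k}\big(\nabla f(x_k)-s_k\big)&&\text{for }k=0,\dots,K,
\end{aligned}$$
where $z_0=x_0$ and $s_0=0$. If $u_{k+1}=0$ for some $k\ge1$, then $u_k=\Delta v_k=0$, and we set $x_k=z_k$.

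TSM stores $x_{k-1}^+$, $z_k$, and $s_k$. Both auxiliary sequences move parallel to $\nabla f(x_k)-s_k$. While the path is horizontal from its start, $s_k=0$ and we recover the parallel structure. Appendix A lists the paths of the known methods.

**Theorem 1.** *Let $K\ge1$ and let (G) be nontrivial. The following are equivalent.*

1. *Some $K$-step fixed-step method satisfies (G).*
2. *There is an admissible path for (G).*

*Moreover, TSM with any admissible path satisfies (G).*

Thus the search over $K(K+1)/2$ coefficients reduces, with no loss, to a search over paths in the plane.

### 2.2 Lyapunov analysis

Set $y_{-1}=x_0$ and $\varphi_{-1}=\varphi_0+\|g_0\|^2$, so that $I_{-1,0}=0$. Set $m_{K+1}=p_{K+1}=m_K$ and $q_{K+1}=0$. For $k=0,\dots,K+1$, define
$$U_k=a\|z_k-x_\star\|^2+b\|s_k\|^2+2p_k\big(\varphi_{k-1}-\langle s_k,y_{k-1}-x_\star\rangle\big)-2m_k\big(\varphi_K-\langle s_k,y_K-x_\star\rangle\big).$$
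Like the Lyapunov function for OGM-G in [14], it refers to the final iterate.

**Lemma 1.** *Let $x_1,\dots,x_K$ be arbitrary, and generate $z_k,s_k$ as in TSM. Let $\hat x_k$ be the point that TSM prescribes for $x_k$, with $\hat x_0=x_0$. Write $\varepsilon_k=g_k-s_k$. Then for $k=0,\dots,K$,*
$$\begin{aligned}U_k-U_{k+1}={}&2p_kI_{k-1,k}+2(q_k-q_{k+1})I_{\star k}+2(m_{k+1}-m_k)I_{Kk}\\&+E_k\|\varepsilon_k\|^2-2m_ku_{k+1}\langle\varepsilon_k,x_k-\hat x_k\rangle,\end{aligned}$$
*where $E_k=m_k^2\big(2u_{k+1}v_k-(\Delta u_k)^2/a-b(\Delta v_k)^2\big)$.*

*Proof.* Take $x_\star=0$ and subtract the three $I$-terms from $U_k-U_{k+1}$. The $\varphi$-terms cancel. The squared norms contribute
$$2m_k\langle\varepsilon_k,\Delta u_kz_k+b\Delta v_ks_k\rangle-m_k^2\big((\Delta u_k)^2/a+b(\Delta v_k)^2\big)\|\varepsilon_k\|^2 .$$
The remaining terms are
$$\begin{aligned}T={}&-2p_k\langle s_k,y_{k-1}\rangle+2p_{k+1}\langle s_{k+1},y_k\rangle+2\langle m_ks_k-m_{k+1}s_{k+1},y_K\rangle\\&+2\langle g_k,\;p_ky_{k-1}+\Delta m_k\,y_K-p_{k+1}y_k\rangle\\={}&2m_k\langle\varepsilon_k,u_ky_{k-1}-u_{k+1}y_k\rangle .\end{aligned}$$
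For $k<K$, the last equality uses $m_{k+1}s_{k+1}=m_ks_k+\Delta m_kg_k$. For $k=K$, it uses $s_{K+1}=g_K$. Since $y_k=x_k-s_k-\varepsilon_k$,
$$u_{k+1}y_k=u_ky_{k-1}+\Delta u_kz_k+b\Delta v_ks_k-u_{k+1}\varepsilon_k+u_{k+1}(x_k-\hat x_k).$$
Substitute this into $T$ and add the two contributions. ∎

*Proof outline of Theorem 1.* For TSM, $x_k=\hat x_k$. By (A1), the $I$-terms in Lemma 1 are nonnegative. By (A2), $E_k\ge0$ for $k\ge1$ and $E_0\ge2p_0-b_0$. Therefore
$$b\|g_K\|^2\le U_{K+1}\le\dots\le U_1\le a\|x_0-x_\star\|^2+2p_0\varphi_0+b_0\|g_0\|^2-2m_0\varphi_K .$$
Since $\varphi_0,\varphi_K\ge0$, $p_0\le c_0$, and $m_0\ge c$, this gives (G).

For the converse, any method satisfying (G) has a proof that combines the inequalities $I_{ij}\ge0$. We read the weights as a flow and eliminate the nodes $K-1,\dots,1$ in turn. The flows into node $K$ then trace an admissible path. Appendix C gives the complete argument. ∎

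## 3 The parallel structure and circular arcs

In this section, $a=1$ and $c_0=t_0=0$. Put $\delta=1/\sqrt b$, $w_k=v_k/\delta$, and $P_k=(u_k,w_k)$. When $u_0=0$, condition (A2) becomes
$$G_k:=2\delta\,u_{k+1}w_k-\|P_{k+1}-P_k\|^2\ge0\qquad\text{for }k=0,\dots,K.$$
We call an admissible path *tight* if $u_0=0<u_1$ and every $G_k=0$.

### 3.1 When TSM is planar

An *arc of type I* is a circle centered on the vertical axis, or a horizontal line. An *arc of type II* is a circle centered on the horizontal axis, or a vertical line.

**Theorem 2.** *TSM with a tight path is planar at every step if and only if, for some $1\le j\le K$, the points $P_0,\dots,P_j$ lie on an arc of type I and $P_{j+1},\dots,P_{K+1}$ lie on an arc of type II.*

OGM follows a horizontal line until its last step. The Lemniscate method follows the unit circle, which is of both types. On the vertical line $u=1$, TSM becomes the recursion of OGM-G. So these methods are planar because their paths are special curves.

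### 3.2 Two sequences do not suffice

**Theorem 3.** *For every $K\ge3$, there are $c,t>0$ such that TSM satisfies*
$$2c\,(f(x_K)-f_\star)+t\|\nabla f(x_K)\|^2\le\|x_0-x_\star\|^2,$$
*and every $K$-step fixed-step method satisfying this guarantee is non-planar at each step $k=2,\dots,K-1$. If $K\ge4$, no such method can be written as a linear recursion with two state vectors.*

*Proof outline.* For the gradient alone, the best path follows the unit circle from $(0,1)$ to $(1,0)$. A large enough weight on the function value forces the path to start inside this circle. Optimality then makes the radius increase at every step, and it prevents any three consecutive points from lying on an arc of either type. Every method attaining the resulting guarantee is TSM along such a path. ∎

Appendix D contains the complete proofs of Theorems 2 and 3.

## 4 Short recurrences for the strongly convex and prox-grad setups

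Consider minimizing $f_1+\dots+f_J$, where $f_j$ is closed, proper, $\mu_j$-strongly convex, and $L_j$-smooth, with $0\le\mu_j<L_j\le\infty$. Let $x_\star$ be a solution with subgradients $g_{\star j}\in\partial f_j(x_\star)$ summing to $0$.

A *schedule* assigns to each $k=0,\dots,K$ an index $j(k)$ and a number $\gamma_k\ge0$, with $\gamma_k>0$ if $L_{j(k)}=\infty$. The query $x_k$ returns the unique
$$g_k\in\partial f_{j(k)}(x_k-\gamma_kg_k).$$
This is a gradient evaluation if $\gamma_k=0$ and a proximal step otherwise. A fixed-step method sets $x_k=x_0-\sum_{i<k}h_{k,i}g_i$.

Fix $M$ *marked* queries, typically the first and last few. A *guarantee* is an inequality $\mathcal G\ge0$, where $\mathcal G$ is any real linear combination of

- inner products among $x_0-x_\star$, the $g_{\star j}$, and the vectors $x_k-x_\star$ and $g_k$ with $k$ marked;
- values $f_{j(k)}(x_k-\gamma_kg_k)-f_{j(k)}(x_\star)$ with $k$ marked.

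**Theorem 4.** *Suppose a fixed-step method satisfies $\mathcal G\ge0$, and let $\epsilon>0$. Then there is a fixed-step method with the same schedule that satisfies*
$$\mathcal G\ge-\epsilon\Big(\|x_0-x_\star\|^2+\sum_j\|g_{\star j}\|^2\Big)$$
*and has the following form. It keeps at most $J+3M$ auxiliary vectors. Iteration $k$ uses only these, $x_0$, $g_k$, and the pairs $(x_i,g_i)$ for $i$ in a set $S_k$ of earlier indices, where*
$$\sum_k|S_k|\le2(M+2)(K+1).$$
*It performs $\mathcal O((J+M)K)$ vector operations in total. Every formal linear identity among $x_0$ and the marked $x_k,g_k$ is preserved.*

The last clause lets a guarantee evaluate several functions at one common point, as bounds on the composite objective or its subgradients require. For $J=1$, we have $g_{\star1}=0$, so the only loss is $\epsilon$ in the coefficient of $\|x_0-x_\star\|^2$.

*Proof outline.* Eliminating the unmarked nodes turns the proof of the guarantee into a game with $J+2M$ unknown vectors. Many different proofs give the same game, and a vertex of a linear program provides a sparse one. A winning strategy for the game can forget all but $J+3M$ linear functions of its history. Translating this strategy back through the sparse proof gives the method. Appendix E gives the complete argument. ∎

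## 5 Conclusion

We showed that three sequences achieve every guarantee of the form (G) that a fixed-step method can achieve, and that the two sequences of the parallel structure do not. In far greater generality, dense combinations of past gradients give no advantage over short recurrences.

Several questions remain open. Theorem 4 bounds arithmetic but not storage, since an iterate may be recalled long after it was computed. We do not know whether bounded storage suffices in that generality. Theorem 3 does not quantify how much planar methods lose. Finally, our comparisons are among fixed-step methods, and we make no claim about methods that adapt their coefficients to the oracle's answers.

## A Method reference

Unlisted weights are zero, and $\theta_k$ denotes each method's usual parameter sequence, as given in [14].

| Method | Weights | Path $(u_k,v_k)$ for $k\le K$ | Shape |
|---|---|---|---|
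| OGM | $a=1$, $c=\theta_K^2$ | $(2\theta_{k-1}^2/c,\;1/c)$, with $\theta_{-1}=0$ | horizontal line |
| OGM-G | $c_0=1$, $t=\theta_0^2$ | $(1,1)$ for $k=0$, then $(1,\;2\theta_k^2/t)$ | vertical line |
| Lemniscate | $a=1$, $t=\delta_*^{-2}$ | $(\cos\vartheta_k^*,\;\delta_*\sin\vartheta_k^*)$ | circle in $(u,w)$ |

The numbers $\delta_*$ and $\vartheta_k^*$ are defined in Appendix D, where this path is shown to be optimal. TSM along it is therefore the Lemniscate method, by the uniqueness result [9, Theorem 1.3].

## B Several preliminary lemmas

**Lemma 2** ([18, Theorem 4], rearranged). *Let $0\le\mu<L\le\infty$ and $\nu=\mu/(1-\mu/L)$. Given finitely many triples $(X_i,g_i,f_i)$, set*
$$y_i=X_i-\frac{g_i}L,\qquad\hat g_i=g_i-\nu y_i,\qquad\varphi_i=f_i-\frac{\|g_i\|^2}{2L}-\frac\nu2\|y_i\|^2.$$
*There is a closed, proper, $\mu$-strongly convex, $L$-smooth $f$ with $f(X_i)=f_i$ and $g_i\in\partial f(X_i)$ if and only if*
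$$I_{ij}:=\varphi_i-\varphi_j-\langle\hat g_j,y_i-y_j\rangle\ge0\qquad\text{for all }i,j.$$

We view weights $\lambda_{ij}\ge0$, $i\ne j$, as a flow along edges $i\to j$. A node $k$ is *balanced* if its inflow and outflow have a common value $D$. Its *shares* are $\alpha_i=\lambda_{ik}/D$ and $\beta_j=\lambda_{kj}/D$, taken to be $0$ if $D=0$. To *eliminate* $k$, delete it and set $\lambda'_{ij}=\lambda_{ij}+D\alpha_i\beta_j$ for $i\ne j$.

**Lemma 3.** *Eliminating a balanced node preserves the net outflow of every other node, and*
$$\sum\lambda_{ij}I_{ij}=\sum\lambda'_{ij}I_{ij}+D\Big\langle\hat g_k-\sum_j\beta_j\hat g_j,\;y_k-\sum_i\alpha_iy_i\Big\rangle.$$

*Proof.* Elimination reroutes $D\alpha_i\beta_j$ units from $i\to k\to j$ to $i\to j$. Multiply the identity $I_{ik}+I_{kj}=I_{ij}+\langle\hat g_k-\hat g_j,y_k-y_i\rangle$ by $D\alpha_i\beta_j$ and sum, using $I_{ii}=0$. ∎

## C Omitted proofs of Section 2

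*Proof of Theorem 1, $(1)\Rightarrow(2)$.*

**Step 1: multipliers.** Suppose two queries $x_i,x_j$ with $i<j$ coincide on all instances. If $j<K$, replace $g_j$ by $g_i$ and delete query $j$. If $j=K$, stop at $x_i$, where $i\ge1$ by nontriviality. An admissible path for the shorter method extends to the full length by repeating the point $(u_1,v_1)$. So we may assume that no two queries always coincide.

Then some instance has $I_{ij}>0$ for all $i\ne j$. To see this, take an instance with $x_i\ne x_j$ and replace $f$ by $(1-2\epsilon)f+\frac\epsilon2\|\cdot-x_\star\|^2$. For small $\epsilon$, we still have $x_i\neq x_j$. Strong convexity gives $g_i\ne g_j$, and $(1-\epsilon)$-smoothness gives $I_{ij}>0$. Pairs involving $\star$ are handled by $f=\frac\epsilon2\|\cdot\|^2$ with $x_0\ne0$. The direct sum of these instances works for all pairs at once.

By Lemma 2, (G) holds for every Gram matrix of $x_0-x_\star,g_0,\dots,g_K$ and all values $\varphi_k$ satisfying the constraints $I_{ij}\ge0$. We have just verified Slater's condition. Hence there are $\lambda_{ij}\ge0$ such that
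$$\mathcal L:=a\|x_0-x_\star\|^2+2c_0\varphi_0+b_0\|g_0\|^2-2c\varphi_K-b\|g_K\|^2-2\sum\lambda_{ij}I_{ij}\ge0$$
for *arbitrary* $x_0,x_\star,g_k,\varphi_k$, with the $x_k$ generated by the method. The coefficients of the $\varphi_k$ must vanish. Thus nodes $1,\dots,K-1$ are balanced, node $0$ has net outflow $c_0$, and node $K$ has net inflow $c$.

**Step 2: the path.** Let $\lambda^{(K)}=\lambda$. For $k=K-1,\dots,1$, obtain $\lambda^{(k)}$ from $\lambda^{(k+1)}$ by eliminating node $k$, with data $D_k,\alpha^k,\beta^k$. For $1\le k\le K$, define
$$p_k=\sum_{0\le i<k}\lambda^{(k)}_{iK},\qquad q_k=\lambda^{(k)}_{\star K},\qquad m_k=p_k+q_k .$$
For $1\le k<K$, the elimination rule gives
$$\Delta m_k=D_k\beta_K^k\alpha^k_K,\qquad-\Delta q_k=D_k\beta^k_K\alpha^k_\star,\qquad\rho_k:=D_k(\beta_K^k)^2\le D_k\beta^k_K\le p_{k+1}.\tag{1}$$
Also define $m_0=m_1-\lambda^{(1)}_{K0}$, $q_0=q_1+\lambda^{(1)}_{\star0}$, and $p_0=m_0-q_0$. The net flows at $K$ and $0$ give
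$$m_0=c+\lambda^{(1)}_{K\star},\qquad p_0=c_0-\lambda^{(1)}_{0\star}.$$
So (A1) holds.

**Step 3: test inputs.** Fix $k$ and use scalar inputs with $x_\star=0$, $x_0=\xi$, and $g_0=\dots=g_{k-1}=0$. Whatever the method is, $y_i=\xi$ for $i<k$ and $y_k=\xi-g_k$.

For $k=K$, take $g_K=1$. Then $\mathcal L\ge0$ reads
$$a\xi^2-2q_K\xi+2m_K-b\ge0.\tag{2}$$

For $k<K$, first choose $g_k$ and $g_K$. Then set $g_l=\sum_j\beta^l_jg_j$ successively for $k<l<K$, which makes the inner product in Lemma 3 vanish at each such $l$. If $k\ge1$, we are left with
$$\mathcal L=a\xi^2-bg_K^2+2g_K(p_k\xi-m_ky_K)-2D_k(g_k-\beta_K^kg_K)\big((\alpha^k_\star+\alpha^k_K)\xi-\alpha^k_Ky_K-g_k\big).$$
Only $y_K$ depends on the method. The choice $g_K=\Delta m_k$ and $g_k=\beta^k_Km_{k+1}$ cancels it and yields
$$a\xi^2-2(m_kp_{k+1}-m_{k+1}p_k)\xi+2\rho_km_km_{k+1}-b(\Delta m_k)^2\ge0.\tag{3}$$
If $k=0$, we are left with
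$$\mathcal L=a\xi^2+b_0g_0^2-bg_K^2+2g_K(p_1y_0-m_1y_K)+2g_0(\Delta m_0\,y_K-\Delta p_0\,y_0).$$
The choice $g_K=\Delta m_0$ and $g_0=m_1$ yields
$$a\xi^2-2(m_0p_1-m_1p_0)(\xi-m_1)+b_0m_1^2-b(\Delta m_0)^2\ge0.\tag{4}$$

**Step 4: admissibility.** At $\xi=0$, (2) gives $m_K>0$, and (3) then gives $m_{K-1},\dots,m_1>0$.

Suppose $m_0=0$. Then $c=0$ and $p_0=-q_0\le0$. Homogenizing (4) shows that, on every instance,
$$b\|g_0\|^2\le a\|x_0-x_\star\|^2+b_0\|g_0\|^2+2p_0\langle g_0,y_0-x_\star\rangle .$$
The last inner product equals $I_{0\star}+I_{\star0}\ge0$, so (G) would be trivial. Hence $m_0>0$.

Set $u_k=p_k/m_k$ and $v_k=1/m_k$. Minimize (2), (3), and (4) over $\xi$, and divide by $m_K^2$, $m_k^2m_{k+1}^2$, and $m_0^2m_1^2$, respectively. With $\rho_k\le p_{k+1}$, this gives (A2). If $a=0$, the coefficients of $\xi$ must vanish, which gives $\Delta u_k=0$. ∎

**Lemma 4.** *Suppose the path constructed above has $u_1>0$ and satisfies all of (A2) with equality. Then the method is TSM with this path.*

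*Proof.* A repeated point would make (A2) strict, so no query was deleted. Equality forces $\rho_k=p_{k+1}>0$ for $1\le k<K$. By (1), $\beta^k_K=1$, $D_k=p_{k+1}$, and $\lambda^{(k+1)}_{iK}=0$ for $0\le i<k$. So each elimination changes only edges into $K$.

Undoing the eliminations shows that $\lambda$ consists of the weights in Lemma 1, together with $\lambda_{0\star}=c_0-p_0$ and $\lambda_{K\star}=m_0-c$. Summing Lemma 1 over $k$ gives
$$0\le\mathcal L=a\|z_{K+1}-x_\star\|^2-2\sum_{k=1}^Km_ku_{k+1}\langle\varepsilon_k,x_k-\hat x_k\rangle .$$
Take $x_\star=z_{K+1}$. The $\varepsilon_k$ are free variables, and $x_k-\hat x_k$ is a linear combination of $\varepsilon_0,\dots,\varepsilon_{k-1}$. A semidefinite form with zero diagonal is zero, so $x_k=\hat x_k$. ∎

## D Omitted proofs of Section 3

*Proof of Theorem 2.* Let $\omega_k=(z_k-y_{k-1},\,s_k/\delta)$, so $\omega_0=0$. With $e_1,e_2$ the standard basis of $\mathbb R^2$, TSM becomes
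$$x_k-y_{k-1}=N_k^\top\omega_k,\qquad\omega_{k+1}=A_k\omega_k+B_kg_k,$$
$$N_k=\frac{\Delta P_k}{u_{k+1}}+\delta e_2,\qquad B_k=e_1-\frac{\Delta P_k}{\delta w_k},\qquad A_k=I-e_1N_k^\top+\frac{\Delta P_k}{w_k}e_2^\top .$$
We have $\det A_k=u_kw_{k+1}/(u_{k+1}w_k)\ne0$ for $1\le k<K$. By tightness, $N_k=0$ would give $|\Delta w_k|=2w_k$, and $B_k=0$ would give $\Delta u_k=2u_{k+1}$. Both are impossible.

The perpendicular bisector of $P_kP_{k+1}$ consists of the points $X$ with $\Delta P_k^\top(P_k-X)=-\delta u_{k+1}w_k$. Let it meet the horizontal axis at $C_k$ and the vertical axis at $C_k'$. Substitution gives
$$N_k\perp P_k-C_k,\qquad A_k(P_k-C_k)=P_{k+1}-C_k,\tag{5}$$
$$B_k\perp P_{k+1}-C'_k,\qquad A_k^\top(P_{k+1}-C_k')=P_k-C'_k.\tag{6}$$
If $C_k$ or $C_k'$ is at infinity, these identities hold with the differences read as $e_1$ or $e_2$, respectively.

Let $\mathcal R_k\subseteq\mathbb R^2$ be the span of the coefficients of $g_0,\dots,g_{k-1}$ in $\omega_k$. Planarity at step $k$ means that the functionals $N_k^\top$ and $N_{k+1}^\top A_k$ are dependent on $\mathcal R_k$. This happens in exactly two ways.

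- The space $\mathcal R_k$ is a line. This means $A_iB_{i-1}\parallel B_i$ for $1\le i<k$, which by (6) means $C'_{i-1}=C'_i$.
- We have $N_k\parallel A_k^\top N_{k+1}$. By (5), this means $C_k=C_{k+1}$.

Here we used that $P_1,\dots,P_K$ lie on neither axis. Therefore
$$\text{TSM is planar at step }k\iff C_0'=\dots=C'_{k-1}\ \text{ or }\ C_k=C_{k+1}.\tag{7}$$
Let $j\le K$ be maximal with $C'_0=\dots=C'_{j-1}$, that is, with $P_0,\dots,P_j$ on an arc of type I. By (7), TSM is planar at every step if and only if $C_{j+1}=\dots=C_K$. This says that the remaining points lie on an arc of type II. ∎

*Proof of Theorem 3.* Call $P_0,\dots,P_{K+1}=(1,0)$ a *$\delta$-path* if $u_0=0$, $w_K>0$, $u_K\le1$, all $G_k\ge0$, and both $w_k$ and $(1-u_k)/w_k$ are nonincreasing for $k\le K$.

**Step 1: the circular path.** Write $P_k=R_k(\cos\vartheta_k,\sin\vartheta_k)$. The angles of a $\delta$-path are nonincreasing from $\pi/2$ to $0$. The condition $G_k\ge0$ reads
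$$\frac{(R_{k+1}-R_k)^2}{R_kR_{k+1}}\le2\sin\vartheta_k\cos\vartheta_{k+1}\big(\delta-\Phi(\vartheta_k,\vartheta_{k+1})\big),\qquad\Phi(\vartheta,\vartheta')=\frac{1-\cos(\vartheta-\vartheta')}{\sin\vartheta\cos\vartheta'},\tag{8}$$
with $\Phi(\vartheta,\vartheta)=0$. The function $\Phi$ is continuous on $0\le\vartheta'\le\vartheta\le\pi/2$. For $\vartheta>\vartheta'$,
$$\partial_\vartheta\log\Phi=\cot\tfrac{\vartheta-\vartheta'}2-\cot\vartheta>0,\qquad\partial_{\vartheta'}\log\Phi=\tan\vartheta'-\cot\tfrac{\vartheta-\vartheta'}2<0 .$$

Starting from $\pi/2$, repeatedly pass to the smallest $\vartheta'\ge0$ with $\Phi(\vartheta,\vartheta')\le\delta$. The iterates are continuous in $\delta$. Let $\delta_*>0$ be the least $\delta$ for which $K+1$ steps reach $0$, and call these angles $\vartheta^*_k$. Letting $\delta\uparrow\delta_*$ shows that $\Phi(\vartheta_k^*,\vartheta^*_{k+1})=\delta_*$ for all $k$. The sequence $\pi/2,\pi/4,0$ shows $\delta_*\le\sqrt2-1$.

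By strict monotonicity of $\Phi$ and induction, $(\vartheta_k^*)$ is the only nonincreasing sequence from $\pi/2$ to $0$ with $\Phi\le\delta_*$ at every step. Setting $R_k=1$ gives a $\delta_*$-path $P^*$, and no smaller $\delta$ admits a path.

As $\delta\downarrow\delta_*$, all $\delta$-paths converge to $P^*$. Their angles converge by compactness and uniqueness, and their radii then converge by (8). Along $P^*$, the quantities $u_k$, $w_k$, and $(1-u_k)/w_k$ are strictly monotone. Fix $\delta_1\in(\delta_*,1/2)$ such that all $\delta_1$-paths lie in a compact neighborhood of $P^*$ where this remains true.

**Step 2: the guarantee.** Choose $\bar w\in(1/2,1)$ so close to $1$ that replacing $P_0^*$ by $(0,\bar w)$ gives a $\delta_1$-path. By compactness, there is a least $\delta\le\delta_1$ admitting a $\delta$-path with $w_0\le\bar w$. Set
$$b=\delta^{-2},\qquad c=(\bar w\delta)^{-1},\qquad t=b-c>0 .$$
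The guarantee is nontrivial because $b>1$. Its admissible paths with $u_0=0$ are exactly the $\delta$-paths with $w_0\le\bar w$. In particular, TSM satisfies it.

**Step 3: every admissible path is tight.** Take an admissible path with $u_0=0$. No direction in the variables $P_1,\dots,P_K$ can strictly increase all active $G_k$, since $\delta$ could then be lowered. By Gordan's theorem, there are $\ell_k\ge0$, not all zero, with $\ell_kG_k=0$ and
$$\ell_{k-1}\nabla_{P_k}G_{k-1}+\ell_k\nabla_{P_k}G_k=0\qquad\text{for }k=1,\dots,K.\tag{9}$$
These gradients are $2\delta w_{k-1}B_{k-1}$ and $2u_{k+1}N_k$, which are nonzero by strict monotonicity. Hence all $\ell_k>0$, and the path is tight.

Suppose an admissible path has $u_0<0$. Replace $P_0$ by the point $P_0'=\sigma P_0+(1-\sigma)P_1$ on the vertical axis, where $\sigma=u_1/\Delta u_0\in[0,1)$. This preserves (A1), and
$$\|P_1-P_0'\|^2\le2\delta u_1\sigma w_0,\qquad\sigma w_0<w_0' .$$
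The new path is admissible, and either its first step is slack or $u_1=0$. This contradicts the previous paragraph. So every admissible path is tight. By Lemma 4, every method satisfying the guarantee is TSM along such a path.

**Step 4: no arcs.** Take the inner product of (9) with $P_k$ and use tightness:
$$\ell_{k-1}(R_k^2-R_{k-1}^2)=\ell_k(R_{k+1}^2-R_k^2).$$
Since $R_0\le\bar w<1=R_{K+1}$, the radius strictly increases at every step. So no bisector passes through the origin, and $C_k\ne C'_k$.

By (9), $B_{k-1}\parallel N_k$. By (5) and (6), the points $P_k$, $C'_{k-1}$, and $C_k$ are then collinear. If $C_{k-1}=C_k$ or $C'_{k-1}=C'_k$, the line through $C'_{k-1}$ and $C_k$ is the bisector of a step adjacent to $P_k$. This bisector would contain $P_k$, which is impossible.

Hence $C_{k-1}\ne C_k$ and $C'_{k-1}\ne C'_k$ for $1\le k\le K$. By (7), the method is non-planar at steps $2,\dots,K-1$.

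Finally, let $K\ge4$ and formally set $g_2=g_3=0$. Since $\mathcal R_2=\mathbb R^2$, the map $(x_0,g_0,g_1)\mapsto(y_1,\omega_2)$ is invertible. Moreover,
$$x_2=y_1+N_2^\top\omega_2,\qquad x_3-x_2=N_3^\top A_2\omega_2,\qquad x_4-x_3=N_4^\top A_3A_2\omega_2 .$$
As $C_3\ne C_4$, the map $(x_0,g_0,g_1)\mapsto(x_2,x_3,x_4)$ has rank $3$. It cannot factor through two state vectors. ∎

## E Omitted proofs of Section 4

*Proof of Theorem 4.* Translate so that $x_0=0$. The nodes of $f_j$ are its queries and its solution point, with $y,\hat g,\varphi,I$ as in Lemma 2. Marked queries and solution points are *terminals*. Below, $r,r'$ denote terminals, and $i,l$ denote unmarked queries of the same function as $k$.

With $\nu$ the parameter of $f_{j(k)}$ and $\tau_k=\gamma_k+1/L_{j(k)}$, we have
$$x_k=(1+\nu\tau_k)y_k+\tau_k\hat g_k,\qquad\hat g_k=(1+\nu\tau_k)g_k-\nu x_k .$$

**Step 1: multipliers.** Let $\mathcal G_\epsilon=\mathcal G+\epsilon(\|x_\star\|^2+\sum_j\|g_{\star j}\|^2)$. Consider the cone of Gram matrices and function values, measured from those at $x_\star$, that satisfy all interpolation inequalities for the given method. By Lemma 2, $\mathcal G\ge0$ on this cone.

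If $x_\star$ and all $g_{\star j}$ vanish, then every query returns $0$. So $\mathcal G_\epsilon$ is positive on the cone away from the origin, and it lies in the interior of the dual cone. A convex set has the same interior as its closure. Hence there are weights $\lambda\ge0$ such that $\mathcal G_\epsilon-\sum\lambda I$ is a positive semidefinite form in $x_\star,g_{\star1},\dots,g_{\star,J-1},g_0,\dots,g_K$. In particular, every unmarked node is balanced.

**Step 2: a game.** Eliminate the unmarked nodes from last to first, with data $D_k,\alpha^k,\beta^k$. Let $W$ collect $x_\star,g_{\star1},\dots,g_{\star,J-1}$ and the marked pairs $(x_k,g_k)$, so that $W$ has $J+2M$ components. For unmarked $k$, define
$$\eta_k=\hat g_k-\sum_{i<k}\beta^k_i\hat g_i,\qquad\zeta_k=x_k-\sum_{i<k}\big((1+\nu\tau_k)\alpha_i^ky_i+\tau_k\beta^k_i\hat g_i\big),$$
$$\pi_k(W)=\sum_r\beta^k_r\hat g_r,\qquad\kappa_k(W)=\sum_r\alpha^k_ry_r .$$
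For marked $k$, set $(\zeta_k,\eta_k)=(x_k,g_k)$. Lemma 3 gives
$$\mathcal G_\epsilon-\sum\lambda I=Q(W)-\sum_{k\text{ unmarked}}D_k\Big\langle\eta_k-\pi_k(W),\ \frac{\zeta_k-\tau_k\eta_k}{1+\nu\tau_k}-\kappa_k(W)\Big\rangle.\tag{10}$$
Here $Q$ is $\mathcal G_\epsilon$ minus the weighted inequalities that remain among the terminals. Its function values cancel, so it is a quadratic form in $W$.

For the given method, the map $(g_k)\mapsto(\eta_k)$ is triangular and invertible. Thus $\zeta_k=Z_k(\eta_0,\dots,\eta_{k-1})$ for linear functionals $Z_k$. With this strategy, the right side of (10) is nonnegative for *every* history $(\eta_0,\dots,\eta_K)$.

**Step 3: sparse multipliers for the same game.** Let $\bar\alpha_k=\sum_r\alpha_r^k$ and $\bar\beta_k=\sum_r\beta^k_r$. Let $d^k=(\beta^k_r/\bar\beta_k)_r$, with $d^k=0$ if $\bar\beta_k=0$. Given $\sigma_k\in[\bar\alpha_k,1]$, consider the linear system
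$$n_{ik}\ge0,\qquad\sum_{i<k}n_{ik}=D_k\bar\beta_k(\sigma_k-\bar\alpha_k),\qquad\sum_{k>i}n_{ik}d^k\le D_i\bar\beta_i\sigma_id^i,\tag{11}$$
where the vector inequality is componentwise.

If all $\sigma_k=1$, then $n_{ik}=D_k\bar\beta_k\alpha^k_i$ is a solution, because
$$D_i\beta_r^i=\lambda_{ir}+\sum_{k>i}D_k\alpha^k_i\beta^k_r .$$
The system remains solvable when one $\sigma_k$ is lowered from $1$ to $\sigma\in[\bar\alpha_k,1)$. If $D_k\bar\beta_k=0$, nothing changes. Otherwise, for $i<k<l$, update simultaneously
$$n_{ik}\leftarrow\frac{\sigma-\bar\alpha_k}{1-\bar\alpha_k}n_{ik},\qquad n_{kl}\leftarrow\sigma n_{kl},\qquad n_{il}\leftarrow n_{il}+\frac{(1-\sigma)\,n_{ik}n_{kl}}{D_k\bar\beta_k(1-\bar\alpha_k)}.$$
The equalities and the inequality for $k$ hold by construction. For $i<k$, the left side of the inequality changes by
$$\frac{1-\sigma}{1-\bar\alpha_k}\,n_{ik}\Big(\frac{\sum_ln_{kl}d^l}{D_k\bar\beta_k}-d^k\Big)\le0 .$$

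Hence (11) is solvable with $\sigma_k=\max\{\bar\alpha_k,\bar\beta_k\}$. Apart from the sign constraints, it has at most $M+2$ constraints per node. So it has a basic solution $n$ with at most $(M+2)(K+1)$ nonzero entries. Exchanging the roles of $\alpha$ and $\beta$ gives a second system and an equally sparse solution $n'$.

Nodes with $\sigma_k=0$ have no nonzero entries in $n$ or $n'$, and we leave them isolated. For the other nodes, set
$$\tilde D_k=\sigma_k^2D_k,\quad\tilde\alpha^k_r=\frac{\alpha^k_r}{\sigma_k},\quad\tilde\beta_r^k=\frac{\beta^k_r}{\sigma_k},\quad\tilde\alpha^k_i=\frac{n_{ik}}{\tilde D_k},\quad\tilde\beta^k_i=\frac{n'_{ik}}{\tilde D_k}.$$
Both $\tilde\alpha^k$ and $\tilde\beta^k$ are probability vectors, and at least one of them is supported on the terminals. If $n_{ik}>0$, then $\sigma_k=\bar\beta_k$, so $\tilde D_k\tilde\alpha_i^k\tilde\beta_r^k=n_{ik}d^k_r$.

Define $\tilde\lambda_{rr'}=\lambda_{rr'}$. For $i<k$, define $\tilde\lambda_{ik}=n_{ik}$ and $\tilde\lambda_{ki}=n'_{ik}$. Finally, define
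$$\tilde\lambda_{ir}=\tilde D_i\tilde\beta^i_r-\sum_{k>i}\tilde D_k\tilde\alpha^k_i\tilde\beta^k_r,\qquad\tilde\lambda_{ri}=\tilde D_i\tilde\alpha^i_r-\sum_{k>i}\tilde D_k\tilde\alpha^k_r\tilde\beta^k_i .$$
These weights are nonnegative by (11) and its counterpart.

Eliminating the unmarked nodes of $\tilde\lambda$ from last to first never creates an edge between unmarked nodes. It therefore produces exactly the data $\tilde D_k,\tilde\alpha^k,\tilde\beta^k$. It also leaves the same weights among terminals as $\lambda$ does, since $\tilde D_k\tilde\alpha^k_r\tilde\beta^k_{r'}=D_k\alpha^k_r\beta^k_{r'}$.

Consequently, (10) holds with $\tilde\lambda$ on the left and the same right side, provided we now relate $(\zeta_k,\eta_k)$ to the unmarked queries by
$$x_k=\frac{\zeta_k}{\sigma_k}+\sum_{i<k}\big((1+\nu\tau_k)\tilde\alpha^k_iy_i+\tau_k\tilde\beta^k_i\hat g_i\big),\qquad\eta_k=\sigma_k\Big(\hat g_k-\sum_{i<k}\tilde\beta^k_i\hat g_i\Big).\tag{12}$$
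When $\sigma_k=0$, we query $x_k=0$ and record $\eta_k=0$. The corresponding term of (10) vanishes because $\pi_k=0$. Altogether, (12) recalls at most $2(M+2)(K+1)$ earlier pairs.

**Step 4: forgetting.** We work with scalars. Let $h\in\mathbb R^k$ be a history of length $k$, played with the strategy $Z$. Split $W=(W',W'')$, where $W'=W'(h)$ contains the marked pairs before time $k$. The term $Q(W)$ together with the terms of (10) before time $k$ has the form
$$\mathcal P_k(h,W'')=\mathcal C(h)+\langle\Lambda h,W''\rangle+\mathcal F(W''),$$
with $\mathcal C,\mathcal F$ quadratic and $\Lambda$ linear.

We claim that $\mathcal C$ has at most $M$ negative eigenvalues. Set $W''=0$. Extend $h$ by taking $\eta_j=\pi_j(W)$ at later unmarked times and $\eta_j=0$ at later marked times. This extension is consistent with $W''=0$ if $\zeta_j=0$ at all later marked times, which imposes at most $M$ linear conditions on $h$. Under these conditions, the later terms of (10) vanish, so $\mathcal C(h)\ge0$. This proves the claim.

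Let $H\subseteq\mathbb R^k$ be a subspace with $\dim H>J+3M$. Diagonalize $\mathcal C$ on $H$ as $H_+\oplus H_0\oplus H_-$. Then $\dim H_-\le M$. The equations $\Lambda e=0$ and $W'(e)=0$ are $J+2M$ linear conditions, so they have a nonzero solution $e\in H_+\oplus H_0$.

If $\mathcal C(e)>0$, let $\Pi$ project $H$ along $e$ onto the $\mathcal C$-orthogonal complement of $e$. Otherwise $e\in H_0$, and we let $\Pi$ be any projection of $H$ along $e$. In both cases,
$$\dim\Pi H=\dim H-1,\qquad W'(\Pi h)=W'(h),\qquad\mathcal P_k(\Pi h,W'')\le\mathcal P_k(h,W'')\tag{13}$$
for all $h\in H$ and all $W''$. These relations hold for vectors as well.

**Step 5: the method.** The new method maintains a surrogate history $h_k$ in a fixed subspace $H_k\subseteq\mathbb R^k$ with $\dim H_k\le J+3M$. The coordinates of $h_k$ are its auxiliary vectors. At time $k$, it does the following.

1. Compute $\zeta_k=Z_k(h_k)$.
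2. Query $x_k$ and form $\eta_k$, using (12) if $k$ is unmarked and $(x_k,g_k)=(\zeta_k,\eta_k)$ if $k$ is marked.
3. Append $\eta_k$ to $h_k$. If the dimension now exceeds $J+3M$, apply $\Pi$.

All subspaces and coefficients are independent of the instance, so this is a fixed-step method. Each $\Pi$ is a rank-one update, after which one coordinate can be dropped. An iteration thus costs $\mathcal O(J+M+|S_k|)$ vector operations.

By (13) and induction, the actual marked pairs equal $W'(h_k)$. Moreover, $Q(W)$ plus the actual terms of (10) before time $k$ is at least $\mathcal P_k(h_k,W'')$ for every $W''$. At the end, $h_{K+1}$ is a full history of the original method with the same marked pairs. So linear identities among these pairs are preserved, and
$$\mathcal G_\epsilon\ge\mathcal G_\epsilon-\sum\tilde\lambda I\ge\mathcal P_{K+1}(h_{K+1},W'')\ge0 .$$
∎
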